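\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Fp}{\mathbb F_p}
\newcommand{\Fbar}{\overline{\mathbb F}_p}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\title{Local Leakage Resilience of Shamir Secret Sharing\\
over Prime Fields: Threshold $O(n/\log\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $n$ parties hold Shamir shares with reconstruction threshold $k$, over any
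prime field $\Fp$ with $p>n$ and at any distinct nonzero evaluation points. An
adversary applies an arbitrary function with a short output to each share. For
large $n$ we obtain two guarantees.
\begin{itemize}
\item For each fixed $\eps>0$, a threshold $k\ge(1+\eps)n/\log_2\log_2n$
  suffices against one bit per share, with error at most $(2/\pi+o(1))^k$. The
  strongest earlier theorem, due to Zhang, Wang, and Kong, assumes $k\ge cn$ for
  a fixed $c>0$. Over fields of polynomial size, attacks are known at thresholds
  of order $n/\log n$.
\item The scheme withstands $m$ bits per share, with error at most
  $\exp(-k/4^m)$, whenever $1\le m\le c_0(k/n)^{16}2^{-n/k}\log n$, where $c_0>0$
  is absolute. For fixed $k/n$ this allows $\Omega(\log n)$ bits, which is the
  largest possible order.
\end{itemize}
Both come from an asymptotic formula for averages of product functions over a
Reed--Solomon code. Its main terms are indexed by subexponentially many tuples of
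polynomial phases. We prove the formula by induction on the length, alternating
it with an inverse theorem that has polynomial bounds. Both halves of the
induction use a list-recovery theorem for rational functions, which we also
prove.
\end{abstract}

\tableofcontents

\section{Introduction}

Shamir's scheme~\cite{Sha79} hides a secret in the constant term of a random
polynomial of degree less than $k$, and hands each of $n$ parties one value of
that polynomial. A coalition of $k-1$ parties learns nothing. This guarantee does
not cover an adversary who extracts a few bits from all $n$ shares, as a
side-channel attack might. Benhamouda, Degwekar, Ishai, and Rabin~\cite{BDIR21}
called security against such an adversary \emph{local leakage resilience}; see
also~\cite{GK18}. They proved it over prime fields for $k$ close to $n$, and
conjectured that one bit per share is harmless whenever $k/n$ is a positive
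constant.

Fourier-analytic arguments brought the sufficient ratio $k/n$ down in
stages~\cite{MPSW21,KK23}. Nguyen~\cite{Ngu26} and, independently, Sun and
Wootters~\cite{SW26} passed below $1/2$; Nguyen's constant is $1/2-10^{-14}$.
Zhang, Wang, and Kong reached $0.489$~\cite{ZWK26a} and then proved the
conjecture for Shamir's scheme~\cite{ZWK26b}.

This leaves open the order of growth of the smallest safe threshold. The attack of
Nielsen and Simkin~\cite{NS20} applies at thresholds of order $n/\log n$ when $p$
is polynomial in $n$. The theorem of~\cite{ZWK26b} fixes a lower bound on $k/n$
before $n$ tends to infinity. A diagonal argument extracts from it some threshold
$o(n)$, but no explicit one.

\emph{Summary of our results.} We show that the threshold
$(1+o(1))n/\log_2\log_2n$ is safe in every prime field with $p>n$. The same
proof gives a tradeoff between the threshold and the number of leaked bits.

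\subsection{Our contributions}

An $(n,k)$-Shamir scheme is specified by a prime $p>n$ and distinct nonzero
points $\alpha_1,\dots,\alpha_n\in\Fp$. An \emph{$m$-bit local leakage} consists
of maps $\tau_i\colon\Fp\to\{0,1\}^m$, chosen before the shares are drawn. The
adversary sees the image of the $i$-th share under $\tau_i$, for every $i$. The
scheme is \emph{$\delta$-resilient} if, for all such maps, the views arising from
any two secrets are within statistical distance $\delta$. Our bounds are uniform
in $p$ and in the evaluation points.

\paragraph{A sublinear threshold.} Our main result concerns one bit per share.

\begin{theorem}[Threshold $O(n/\log\log n)$]\label{thm:main}
Fix $\eps>0$. For all sufficiently large $n$, every $(n,k)$-Shamir scheme over a
prime field with
\[
  k\ge\frac{(1+\eps)\,n}{\log_2\log_2n}
\]
is $(2/\pi+o(1))^k$-resilient to one-bit local leakage.
\end{theorem}

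For fields of polynomial size, the threshold is within a factor
$O(\log n/\log\log n)$ of the attack in~\cite{NS20}. The base $2/\pi$ cannot be
lowered, because leakage from just $k$ of the shares already attains
it~\cite[Theorem~1]{ZWK26b}.

\paragraph{Trading threshold for leakage.} A larger threshold allows more bits.

\begin{theorem}[Many bits per share]\label{thm:bits}
There is an absolute constant $c_0>0$ such that every $(n,k)$-Shamir scheme over
a prime field is $\exp(-k/4^m)$-resilient to $m$-bit local leakage, for every
integer $m$ with
\[
  1\le m\le c_0\,(k/n)^{16}\,2^{-n/k}\log n .
\]
\end{theorem}

For example, $k\ge3n/\log_2\log_2n$ permits $\lfloor\sqrt{\log n}\rfloor$ bits
for large $n$. Any fixed ratio $k/n>0$ permits $\Omega(\log n)$ bits, a constant
fraction of each share when $p$ is polynomial in $n$. Nguyen~\cite{Ngu26} proved
this for fixed ratios above $1/2$. The order $\log n$ is optimal, since an attack
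of Boudgoust and Simkin uses $\log_2k+O(1)$ bits per share
(see~\cite[Section~1.1]{Ngu26}).

\paragraph{From Shamir sharing to codes.}
Both theorems follow from Theorem~\ref{thm:code}, which compares the leakage of a
random Reed--Solomon codeword with that of independent uniform symbols. All these
results are asymptotic. We have not optimized the constants, and the required
values of $n$ are very large.

\subsection{Technical overview}

We study $\Gamma(\vec f)=\E\prod_if_i(x_i)$, where $\vec x$ is a random codeword
of a Reed--Solomon code of dimension about $k$. The leakage has $2^{mn}$ possible
values, so we want $\Gamma(\vec f)$ up to an error $e^{-Mn}$ with $M$ of order
$m$.

As in~\cite{ZWK26b}, we compare each $f_i$ with polynomial phases and induct on
the length. One application of Cauchy--Schwarz, along the codewords that vanish
on almost $k$ coordinates, deletes those coordinates and replaces the other
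functions by multiplicative derivatives. About $t=n/k$ such steps are needed. Each
takes a square root of the error, so $M$ loses a factor $2^t$ in total. We show
that all other losses together cost only a power of $t$. The argument then works
as long as $t^{O(1)}2^tM\le\log n$.

\paragraph{An expansion that keeps losses from compounding.}
An inverse theorem says that if $\Gamma(\vec f)$ is not tiny, then most $f_i$
correlate with polynomial phases. If one inverse theorem is deduced from the
previous one, the losses in the correlation multiply over the $t$ steps. We insert
an asymptotic formula between consecutive steps (Theorem~\ref{thm:expansion}). It
writes $\Gamma(\vec f)$ as a sum of at most $\exp(n^{1/3})$ products of local
correlations. One of these products is therefore nearly as large as
$\Gamma(\vec f)$, however weak the inverse theorem behind the formula was. The
error is measured against $L^2$ norms. This matters because the pieces into which
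we split $f_i$ have bounded $L^2$ norms but large supremum norms.

\paragraph{An inverse theorem with polynomial bounds.}
Suppose that, for many $a$, the derivative of $f_i$ in direction $a$ correlates
with a polynomial phase. An argument in one coordinate determines all coefficients
of these phases at once, apart from a linear coefficient $\sigma_i(a)$. It also
lets us assume that the graph $\cG_i$ of $\sigma_i$ has small doubling. To prove
that $\sigma_i$ is affine on a large set, we follow the size of
$\cG_i+q\cdot\cG_i$ as $q$ runs through $0,1,\dots,p-1$. One step in $q$ can
enlarge this set only moderately. List recovery then restores the original bound
on most coordinates. So the bound persists for all $q\in\Fp$, and averaging over
$q$ puts many points of $\cG_i$ on a line.

\paragraph{List recovery with unknown denominators.}
The coefficient vectors that arise are evaluations of rational functions, whose
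denominators vary from one vector to the next. We must count them when the input
lists are as large as a small power of $n$. We do so by interpolating in the
derivatives of both numerator and denominator (Theorem~\ref{thm:lr}).

\paragraph{Where the method stops.}
The initial precision is limited to $M=O(\log n)$ by list recovery, and it halves
at each step. Thus the method ends at $t\approx\log_2\log n$. We do not know
whether a threshold $O(n/\log n)$ suffices.

\subsection{Related work}

\paragraph{Polynomial phases and leakage.}
The closest work is that of Zhang, Wang, and Kong~\cite{ZWK26b}. We take four
ideas from it: approximating leakage by polynomial phases, inducting through
differences that vanish on a block, attaching a common denominator to a biased
phase, and combining list recovery with a four-point test that involves a
dilation. They use a suitable integer dilation, while we follow the test through
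the whole field. They count rational functions for lists of fixed size, by
reduction to polynomial list recovery, while we count them directly. Gowers norms
were applied to this problem in~\cite{Ngu24}, and were combined with list recovery
of the dual code in~\cite{Ngu26,SW26}. Our passage from Fourier weights to lists
comes from~\cite{Ngu26}.

\paragraph{List recovery of Reed--Solomon codes.}
Interpolation with hidden derivatives is due to Brakensiek, Chen, Putterman,
Zhang, and Zheng~\cite{BCPZZ26}; see~\cite{HKS26} for an exposition.
Jeronimo~\cite{Jer26} obtained list sizes independent of $p$, and the dependence
on the input lists is made explicit in the appendices of~\cite{Ngu26}. Our
appendix adapts these methods to rational functions.

\paragraph{Additive combinatorics.}
Lemma~\ref{lem:patch} uses Gowers's count of additive quadruples~\cite{Gow01} and
a change of variables from the symmetry argument of Green and Tao~\cite{GT08}.
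Passing from a dilation $q$ to $q+1$ in order to exhaust a prime field is a
familiar device from sum--product theory; compare~\cite{BKT04}.

\paragraph{Organization.}
Section~\ref{sec:prelim} sets up notation and parameters.
Section~\ref{sec:relations} states the expansion and the inverse theorem.
Sections~\ref{sec:expand} and~\ref{sec:inverse} prove the two halves of the
induction, and Section~\ref{sec:leakage} deduces the leakage bounds.
Appendix~\ref{app:lr} proves the list-recovery theorem.

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the natural logarithm and $e_p(y)=\exp(2\pi iy/p)$. Averages
are uniform, and $\|f\|_q=(\E|f|^q)^{1/q}$.

\subsection{Reed--Solomon codes}

Fix distinct $\alpha_1,\dots,\alpha_n\in\Fp$. Let $\cH_e$ be the space of
homogeneous forms of degree $e$ in $\Fp[X,Y]$, and write $B(\alpha)$ for
$B(\alpha,1)$. Thus $\cH_e$ is the space of polynomials of degree at most $e$,
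with a drop in degree recorded as a zero at infinity.

From here until the end of the proof of Theorem~\ref{thm:code}, $k$ denotes the
dimension of the code. Put $C=\cH_{k-1}$. An element $\vec x\in C$ has
coordinates $x_i=\vec x(\alpha_i)$. For a nonzero form $B$, let $C[B]$ be the
space of multiples of $B$ in $C$. For $Z\subseteq[n]$, put
$N_Z=\prod_{i\in Z}(X-\alpha_iY)$. For $V\subseteq[n]$ and $\vec y\in\Fp^V$, we
write $\vec y\perp C[B]$ if $\sum_{i\in V}y_ix_i=0$ for all $\vec x\in C[B]$.
Lagrange interpolation gives the following.

\begin{lemma}[Independence]\label{lem:indep}
Let $\deg B<k$, and let $\vec x$ be uniform on a coset of $C[B]$. Any $k-\deg B$
or fewer coordinates $x_i$ with $B(\alpha_i)\ne0$ are independent and uniform.
Hence, if $\vec y\perp C[B]$, the number of $i$ with $y_iB(\alpha_i)\ne0$ is
either zero or greater than $k-\deg B$.
\end{lemma}

\subsection{Local leakage resilience}

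Call the code \emph{$\delta$-resilient} to $m$-bit local leakage if, for all maps
$\tau_i\colon\Fp\to\{0,1\}^m$, the law of $(\tau_i(x_i))_i$ for uniform
$\vec x\in C$ is within statistical distance $\delta$ of its law for independent
uniform $x_i$. The next reduction is from~\cite{BDIR21}.

\begin{lemma}[From codes to Shamir sharing]\label{lem:reduction}
If the code of dimension $k$ on nonzero points $\alpha_i$ is $\delta$-resilient,
then the Shamir scheme with threshold $k+1$ on these points is
$2\delta$-resilient.
\end{lemma}

\begin{proof}
The shares of a secret $a$ are $a+\alpha_ix_i$ with $\vec x$ uniform in $C$. Apply
the hypothesis to the maps $x\mapsto\tau_i(a+\alpha_ix)$. The reference law does
not depend on $a$, so the triangle inequality finishes the proof.
\end{proof}

\subsection{Parameters}

Let $T_0$ be a sufficiently large absolute constant. In
Sections~\ref{sec:prelim}--\ref{sec:inverse} we fix positive integers $n,k,t$,
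reals $M,T$, and a prime $p$ with
\begin{equation}\label{eq:standing}
  k\le n\le tk,\qquad p>n,\qquad M\ge1,\qquad T\ge\max\{t,T_0\},\qquad
  T^{16}2^tM\le\log n .
\end{equation}
In particular $n$ is large. For $0\le s\le t$, define
\[
  u=\lceil k/T^3\rceil,\qquad M_s=2^{t-s}(M+10)-10,\qquad
  \Lambda_s=\exp(T^9M_s),
\]
and put $L_0=\exp(n^{1/4})$ and $L=\exp(n^{1/3})$. At level $s$ of the induction,
$M_s$ is the precision and $\Lambda_s$ bounds the supremum norms. Exceptional
coordinates are counted in multiples of $u$. We have $M_t=M$ and
$M_{s-1}=2M_s+10\le12M_s$, and \eqref{eq:standing} gives
\begin{equation}\label{eq:facts}
  u\ge\frac n{T^4},\qquad tu\le\frac{2k}{T^2},\qquad
  2^s\log\Lambda_s\le\frac{11\log n}{T^7},\qquad \Lambda_s\le\Lambda_0\le n^{1/100}.
\end{equation}

\subsection{Polynomial phases}

Let $\cP_d$ be the set of polynomials over $\Fp$ of degree at most $d$ with zero
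constant term. We always have $d\le t+1$. For $f\colon\Fp\to\mathbb C$, put
\[
  \widehat f(P)=\E_xf(x)e_p(-P(x)),\qquad
  \|f\|_{[d]}=\max_{P\in\cP_d}|\widehat f(P)|,\qquad
  \Delta_af(x)=f(x+a)\overline{f(x)} .
\]
For $\xi\in\Fp$, we write $\widehat f(\xi)$ for the usual Fourier coefficient.
Weil's bound~\cite[Theorem~5.38]{LN97} gives
\begin{equation}\label{eq:weil}
  |\E_xe_p(P(x))|\le(d-1)p^{-1/2}\le n^{-2/5}\qquad\text{for }0\ne P\in\cP_d .
\end{equation}

\begin{lemma}[Large correlations]\label{lem:spectrum}
Let $\|f\|_2\le1$ and $n^{-1/10}\le\delta\le1$. Put
$S=\{P\in\cP_d:|\widehat f(P)|\ge\delta\}$ and
$g=\sum_{P\in S}\widehat f(P)e_p(P)$. Then
\[
  |S|\le2\delta^{-2},\qquad |S|\,n^{-2/5}\le\delta,\qquad
  \sum_{P\in S}|\widehat f(P)|\le\frac2\delta,\qquad
  \|g\|_2\le2,\qquad \|f-g\|_{[d]}\le2\delta .
\]
\end{lemma}

\begin{proof}
Correlate $f$ with a sum of the phases in $S$, with suitable unimodular
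coefficients. By \eqref{eq:weil}, $\delta^2|S|^2\le|S|+|S|^2n^{-2/5}$, which gives
the first two bounds. Let $\Sigma=\sum_{P\in S}|\widehat f(P)|^2$. Then
$\Sigma=\E f\overline g\le\|g\|_2\le\sqrt{2\Sigma}$, so $\Sigma\le2$. This gives
the next two bounds. Finally, $\widehat g(P)$ is within $|S|n^{-2/5}\le\delta$ of
$\widehat f(P)$ for $P\in S$, and within $\delta$ of zero for $P\notin S$.
\end{proof}

\subsection{List recovery}

The next theorem does not assume \eqref{eq:standing}. It is proved in
Appendix~\ref{app:lr}.

\begin{theorem}[List recovery of rational functions]\label{thm:lr}
Let $p>n$ be prime, $0<\zeta\le1$, and $1\le\ell\le\zeta^3n^{\zeta/40}/4000$. Let
$V\subseteq[n]$, and let $S_i\subseteq\Fp$ have size at most $\ell$ for $i\in V$.
Let $D_1,D_2\ge0$ be integers with $D_1+D_2\le|V|-\zeta n$. Consider the pairs
$A,B\in\Fp[X]$ with $B\ne0$, $\deg A\le D_1$, and $\deg B\le D_2$, such that for
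every $i\in V$ some $y\in S_i$ satisfies $A(\alpha_i)=yB(\alpha_i)$. These pairs
define at most $\exp(n^{1/4})$ rational functions $A/B$.
\end{theorem}

\begin{corollary}[Dual form]\label{cor:lr}
Assume \eqref{eq:standing}. Let $V\subseteq[n]$, and let $S_i\subseteq\Fp$ have
size at most $\Lambda_0^4$ for $i\in V$.
\begin{enumerate}
\item[(a)] Consider the pairs $(\vec y,B)$ with $\vec y\in\prod_iS_i$, with $B$ a
  nonzero form of degree at most $k/4$, and with $\vec y\perp C[B]$. They fall
  into at most $L_0$ classes, such that two pairs $(\vec y,B),(\vec y',B')$ in one
  class have $y_i=y_i'$ whenever $B(\alpha_i)B'(\alpha_i)\ne0$.
\item[(b)] If $I\subseteq[n]\setminus V$ and $|I|\le k-u$, then at most $L_0$
  vectors $\vec y\in\prod_iS_i$ satisfy $\vec y\perp C[N_I]$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\zeta=T^{-4}$ and $\ell=\Lambda_0^4\le n^{44/T^7}$. These are admissible in
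Theorem~\ref{thm:lr} because $\log n\ge T^{16}$, and $\zeta n\le u$. Put
$\lambda_i=\prod_{j\in V\setminus\{i\}}(\alpha_i-\alpha_j)$. A vector in $\Fp^V$
orthogonal to all polynomials of degree less than $k_1$ has the form
$(A(\alpha_i)/\lambda_i)_i$ with $\deg A<|V|-k_1$. If $|V|\le k_1$, the vector is
zero and there is nothing to count.

For (a), apply this to $(y_iB(\alpha_i))_i$ with $k_1=k-\lfloor k/4\rfloor$, and
classify the pairs by $A(X)/B(X,1)$. The theorem applies with lists
$\lambda_iS_i$, $D_1=|V|-k_1$, and $D_2=\lfloor k/4\rfloor$. For (b), take
$k_1=u$, lists $\lambda_iN_I(\alpha_i)S_i$, $D_1=|V|-u$, and $D_2=0$.
\end{proof}

\section{An expansion of averages over the code}\label{sec:relations}

For $V\subseteq[n]$ and functions $\vec f=(f_i)_{i\in V}$, write
\[
  \Gamma_V(\vec f)=\E_{\vec x\in C}\prod_{i\in V}f_i(x_i).
\]
This section defines the main terms of our formula for $\Gamma_V$ and states the
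formula. It then shows that every polynomial phase with a large average gives rise
to such a term.

\subsection{Relations and main terms}

\begin{definition}[Relation]
A \emph{relation} on $V$ of degree at most $d$ is a pair $\rho=(Z,\vec P)$, where
$Z\subseteq V$, $|Z|\le5tu$, $\vec P\in\cP_d^V$, and $P_i=0$ for $i\in Z$, with the
following property. There is a nonzero form $B$ of degree at most $u$, with
$B(\alpha_i)\ne0$ for $i\in V\setminus Z$, such that
\[
  \Phi_\rho(\vec x)=\sum_{i\in V}P_i(x_i)
\]
is constant on every coset of $C[N_ZB]$. We call $B$ a \emph{denominator} of
$\rho$. The \emph{main term} of $\rho$ is the multilinear expression
\[
  \Gamma_\rho(\vec f)=
  \E_{\vec x\in C}\Bigl[e_p(\Phi_\rho(\vec x))\prod_{i\in Z}f_i(x_i)\Bigr]
  \prod_{i\in V\setminus Z}\widehat{f_i}(P_i).
\]
\end{definition}

The \emph{trivial relation} $(\emptyset,\vec0)$ has main term $\prod_i\E f_i$. If
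we enlarge $Z$ within the size limit and set $P_i=0$ at the added indices, we
again get a relation, with the same denominator.

\begin{lemma}[Properties of relations]\label{lem:basic}
Let $\rho=(Z,\vec P)$ be a relation on $V$ with denominator $B$.
\begin{enumerate}
\item[(a)] $|\Gamma_\rho(\vec f)|\le\prod_{i\in Z}\|f_i\|_1
  \prod_{i\in V\setminus Z}|\widehat{f_i}(P_i)|$.
\item[(b)] If $f_i$ is a scalar multiple of $e_p(P_i)$ for all but at most $k/2$
  indices $i\in V\setminus Z$, then $\Gamma_V(\vec f)=\Gamma_\rho(\vec f)$.
\item[(c)] For each $j\ge1$, the vector $\vec a_j$ of coefficients of $x^j$ in the
  $P_i$ satisfies $\vec a_j\perp C[N_ZB]$.
\item[(d)] If $(Z',\vec P')$ is another relation on $V$, the number of
  $i\notin Z\cup Z'$ with $P_i\ne P_i'$ is either zero or at least
  $(1-\frac1{2T})k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because the coordinates in $Z$ are independent and uniform.

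For (b), let $J$ be the set of exceptional indices. Up to the scalars,
$\prod_if_i(x_i)$ is the product of $e_p(\Phi_\rho(\vec x))\prod_{i\in Z}f_i(x_i)$
and $\prod_{i\in J}f_i(x_i)e_p(-P_i(x_i))$. On each coset of $C[N_ZB]$ the first
factor is constant. The second has mean $\prod_{i\in J}\widehat{f_i}(P_i)$ there,
by Lemma~\ref{lem:indep}.

For (c), let $\vec v\in C[N_ZB]$. The constant vectors are codewords, so
$\sum_iP_i(c+\lambda v_i)$ does not depend on $\lambda\in\Fp$, for any $c\in\Fp$.
This is a polynomial in $(c,\lambda)$ of degree less than $p$. Its coefficient of
$\lambda c^{j-1}$, which is $j\sum_ia_{j,i}v_i$, therefore vanishes.

For (d), part (c) gives $\vec a_j-\vec a_j'\perp C[N_ZBN_{Z'}B']$ for every $j$.
This form has degree at most $12tu\le k/(2T)$, and its zeros in $V$ are exactly
$Z\cup Z'$. Apply Lemma~\ref{lem:indep}.
\end{proof}

\subsection{The expansion and the inverse theorem}

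Call $V\subseteq[n]$ \emph{$s$-short} if $|V|\le k+s(k-u)$. The set $[n]$ is
$t$-short, since $tu\le k$. Call $f$ \emph{$s$-bounded} if $\|f\|_2\le1$ and
$\|f\|_\infty\le\Lambda_s$.

\begin{theorem}[Expansion at level $s$]\label{thm:expansion}
Assume \eqref{eq:standing}. Let $0\le s\le t$, let $V$ be $s$-short, and for
$i\in V$ let $\mathcal F_i$ be a set of at most $\Lambda_s$ functions, all
$s$-bounded. There is a set $\cR$ of at most $L$ relations on $V$, containing the
trivial one, such that
\[
  \Bigl|\Gamma_V(\vec f)-\sum_{\rho\in\cR}\Gamma_\rho(\vec f)\Bigr|\le e^{-M_sn}
  \qquad\text{for all }\vec f\in\prod_{i\in V}\mathcal F_i .
\]
Every $(Z,\vec P)\in\cR$ has degree at most $s+1$ and $|Z|\le5su$. Every
nontrivial one has $P_i\ne0$ for at least $(1-\frac1{2T})k$ indices.
\end{theorem}

\begin{theorem}[Inverse theorem at level $s$]\label{thm:inverse}
Assume \eqref{eq:standing}. Let $1\le s\le t$, let $V$ be $s$-short, and let
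$f_i$ be $s$-bounded for $i\in V$. If $\|f_i\|_{[s+1]}\le1/\Lambda_s$ for more than
$(5s-1)u$ indices, then $|\Gamma_V(\vec f)|\le e^{-(M_s+3)n}$.
\end{theorem}

At level $0$ the coordinates in $V$ are independent, so the expansion is exact with
the trivial relation alone. Proposition~\ref{prop:inverse} derives the inverse
theorem at level $s$ from the expansion at level $s-1$.
Proposition~\ref{prop:expand} then gives the expansion at level $s$. Together they
prove both theorems.

\subsection{Phases with a large average}

We need a quantitative version of the common-denominator statement
of~\cite{ZWK26b}. Say that a form \emph{annihilates} a linear functional $\mu$ on
$\cH_D$ if $\mu$ vanishes on all multiples of that form in $\cH_D$.

\begin{lemma}[Biased products]\label{lem:multilinear}
Let $1\le j\le t+1$ and $0<w\le k/(20j)$. Let $e_1,\dots,e_j\in[0.9k,k]$ be
integers with sum $D$, and let $\mu$ be a linear functional on $\cH_D$. Suppose
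that $\E\,e_p(\mu(F_1\cdots F_j))\ge2^jp^{-w}$ for independent uniform
$F_a\in\cH_{e_a}$. Then a nonzero form of degree at most $2(j-1)w$ annihilates
$\mu$.
\end{lemma}

\begin{proof}
The average equals the probability that $F_1\cdots F_{j-1}$ annihilates $\mu$. For
$j=1$ the hypothesis thus gives $\mu=0$.

Let $G$ be a nonzero annihilating form of least degree $g$. Then $G$ divides every
nonzero annihilating form $G'$ of degree at most $D/2$. Indeed, since
$g+\deg G'\le D$, each multiple of $\gcd(G,G')$ in $\cH_D$ is the sum of a multiple
of $G$ and a multiple of $G'$. So the gcd annihilates $\mu$, and minimality
applies.

Let $j=2$, with $e_1\le e_2$. At least a $p^{-w}$ fraction of $\cH_{e_1}$
annihilates $\mu$. These forms are multiples of $G$, and they are not all zero.
Hence $p^{-w}\le p^{-g}$, so $g\le w$.

Let $j\ge3$, and put $r=2(j-2)w\le k/10$. For at least a $p^{-w}$ fraction of the
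$F_1$, the average over $F_2,\dots,F_j$ is at least $2^{j-1}p^{-w}$. For each such
$F_1$, induction gives a nonzero $G'$ of degree at most $r$ such that $G'F_1$
annihilates $\mu$. Some such $F_1$ is nonzero, so $g\le e_1+r$. Since
$e_1+r\le D/2$, we get $G\mid G'F_1$. Thus each such $F_1$ is a multiple of a
divisor of $G$ of degree at least $g-r$. Up to scalars $G$ has at most $2^g$
divisors, so $p^{-w}\le2^gp^{-(g-r)}$. This says that
$g(1-1/\log_2p)\le(2j-3)w$. As $\log_2p\ge2j$, we conclude that $g\le(2j-2)w$.
\end{proof}

\begin{lemma}[A biased phase gives a relation]\label{lem:bias}
Let $1\le s\le t$, and let $E\subseteq V$ have size at most $(5s-1)u$. Let
$\|f_i\|_2\le1$ for $i\in E$, and let $P_i\in\cP_{s+1}$ for $i\in V\setminus E$.
Suppose that
\[
  \Bigl|\E_{\vec x\in C}\prod_{i\in E}f_i(x_i)
  \prod_{i\in V\setminus E}e_p(P_i(x_i))\Bigr|\ge\Lambda_s^{-3n}.
\]
Then there is a relation $(Z,\vec P')$ on $V$ with $E\subseteq Z$, $|Z|\le5su$,
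and $P_i'=P_i$ for $i\notin Z$.
\end{lemma}

\begin{proof}
Put $d=s+1$, $\eta=\Lambda_s^{-3n}$, and $w=u/d^2$. By \eqref{eq:facts},
\[
  2^d\log(1/\eta)+d\le\frac{67\,n\log n}{T^7}\le\frac{n\log n}{4T^6}\le w\log p,
\]
so $\eta^{2^j}\ge2^jp^{-w}$ for all $j\le d$. Let $a_{j,i}$ be the coefficient of
$x^j$ in $P_i$, and define $\mu_j(F)=\sum_{i\in V\setminus E}a_{j,i}F(\alpha_i)$ on
$\cH_{j(k-1)}$. Then $\sum_iP_i(x_i)=\sum_{j=1}^d\mu_j(\vec x^j)$. If $G$
annihilates $\mu_j$, then $\mu_j(\vec x^j)$ is constant on the cosets of $C[G]$.

We treat $j=d,d-1,\dots,1$ in turn, starting with $G=N_E$. Suppose that $G$ is a
multiple of $N_E$, of degree at most $|E|+u$, that annihilates $\mu_{j'}$ for all
$j'>j$. The factors indexed by $E$ and the phases of degree above $j$ are constant
on cosets of $C[G]$. Their product has $L^2$ norm at most one. With
$\Phi(\vec x)=\sum_{j'\le j}\mu_{j'}(\vec x^{j'})$, Cauchy--Schwarz gives
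\[
  \eta^2\le\E_{\vec v\in C[G]}\E_{\vec x\in C}\,
  e_p\bigl(\Phi(\vec x+\vec v)-\Phi(\vec x)\bigr).
\]
Apply Cauchy--Schwarz $j-1$ more times, taking differences along all of $C$. This
yields
\[
  \eta^{2^j}\le\E_{\vec v\in C[G]}\E_{F_2,\dots,F_j\in C}\,
  e_p\bigl(j!\,\mu_j(\vec vF_2\cdots F_j)\bigr).
\]
Apply Lemma~\ref{lem:multilinear} to $F\mapsto j!\,\mu_j(GF)$. After multiplying
$G$ by a form of degree at most $2(j-1)w$, it also annihilates $\mu_j$. The added
degrees sum to at most $d^2w=u$.

We end with $G=N_EB$, where $\deg B\le u$, annihilating every $\mu_j$. Take
$Z=E\cup\{i\in V:B(\alpha_i)=0\}$, and set $P_i'=0$ on $Z$.
\end{proof}

\section{From the inverse theorem to the expansion}\label{sec:expand}

\begin{proposition}\label{prop:expand}
For $1\le s\le t$, Theorem~\ref{thm:inverse} at level $s$ implies
Theorem~\ref{thm:expansion} at level $s$.
\end{proposition}

We split each function into its large phases and a remainder. The inverse theorem
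removes the terms with many remainders. Each other term is either tiny or equal to
the value of one main term.

\begin{proof}
Write $\Lambda=\Lambda_s$, $d=s+1$, $w=(5s-1)u$, and $z=5su$. For a function $f$,
let $S(f)$ be the set from Lemma~\ref{lem:spectrum} with $\delta=1/\Lambda$.

\emph{Step 1: Choose the relations.} Put
$S_i=\{0\}\cup\bigcup_{f\in\mathcal F_i}S(f)$, so that $|S_i|\le\Lambda^4$. Let
$\mathcal N$ be the set of relations $(Z,\vec P)$ on $V$ with $|Z|\le z$ and
$\vec P\in\prod_iS_i$. Call two relations \emph{compatible} if $P_i=P_i'$ for all
$i\notin Z\cup Z'$. Let $\cR$ be a maximal pairwise incompatible subset of
$\mathcal N$ that contains the trivial relation.

By Lemma~\ref{lem:basic}(c), Corollary~\ref{cor:lr}(a) assigns a class to each of
the $d$ pairs $(\vec a_j,N_ZB)$ of a relation in $\cR$. Relations with the same $d$
classes are compatible. Hence $|\cR|\le L_0^d\le L$. Comparing with the trivial
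relation in Lemma~\ref{lem:basic}(d) gives the required number of nonzero $P_i$.

Now fix $\vec f\in\prod_i\mathcal F_i$, and put
$\mathcal D=\Gamma_V-\sum_{\rho\in\cR}\Gamma_\rho$. Write $f_i=g_i+r_i$, with $g_i$
as in Lemma~\ref{lem:spectrum}. Both $g_i/3$ and $r_i/3$ are $s$-bounded, and
$\|r_i\|_{[d]}\le2/\Lambda$. For $E\subseteq V$, let $\vec f^E$ have entries $r_i$
on $E$ and $g_i$ elsewhere. Then $\mathcal D(\vec f)=\sum_E\mathcal D(\vec f^E)$.

\emph{Step 2: Many remainders.} Let $|E|>w$. The inverse theorem gives
$|\Gamma_V(\vec f^E)|\le3^ne^{-(M_s+3)n}$. The same bound holds for
$\Gamma_\rho(\vec f^E)$, for each $\rho=(Z,\vec P)\in\cR$. To see this, choose
$J\subseteq E$ of size $w+1$. For $i\notin Z\cup J$, replace $f_i^E$ by
$\widehat{f_i^E}(P_i)e_p(P_i)$. This leaves $\Gamma_\rho$ unchanged, and by
Lemma~\ref{lem:basic}(b) it now equals $\Gamma_V$. The entries in $J$ are still
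remainders, so the inverse theorem applies. Therefore
\begin{equation}\label{eq:err1}
  \sum_{|E|>w}|\mathcal D(\vec f^E)|\le(L+1)\,6^ne^{-(M_s+3)n}.
\end{equation}

\emph{Step 3: Few remainders.} For $|E|\le w$, expand each $g_i$ into its phases.
The resulting tuples $\vec f^{\omega}$ are indexed by the
$\omega\in\prod_i(S(f_i)\cup\{*\})$ with at most $w$ stars. The entry $f_i^\omega$
is $r_i$ if $\omega_i=*$, and is $\widehat{f_i}(\omega_i)e_p(\omega_i)$ otherwise.
There are at most $(3\Lambda^2)^n$ such $\omega$.

Say that $\omega$ is \emph{near} $\rho=(Z,\vec P)$ if $\omega_i\ne P_i$ for at most
$2z$ indices $i\notin Z$. In that case
$\Gamma_V(\vec f^\omega)=\Gamma_\rho(\vec f^\omega)$ by Lemma~\ref{lem:basic}(b).
Since $4z\le k/2$, Lemma~\ref{lem:basic}(d) shows that $\omega$ is near at most one
member of $\cR$. So two kinds of contribution to
$\sum_\omega\mathcal D(\vec f^\omega)$ survive.

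The first is $\Gamma_V(\vec f^\omega)$ for $\omega$ near no member of $\cR$. Such a
term has modulus less than $3^n\Lambda^{-3n}$. Otherwise Lemma~\ref{lem:bias} gives
$(Z',\vec P')\in\mathcal N$ with $\omega_i=P_i'$ outside $Z'$. By maximality this
relation is compatible with some $\rho\in\cR$, and then $\omega$ is near $\rho$.
These terms total at most
\begin{equation}\label{eq:err2}
  (3\Lambda^2)^n\,3^n\Lambda^{-3n}=(9/\Lambda)^n .
\end{equation}

The second is $\Gamma_\rho(\vec f^\omega)$ for $\omega$ not near
$\rho=(Z,\vec P)$. We sum the bound of Lemma~\ref{lem:basic}(a) coordinate by
coordinate. For $i\in Z$, the sum of $\|f_i^\omega\|_1$ over $\omega_i$ is at most
$3+2\Lambda\le5\Lambda$. For $i\notin Z$, the choice $\omega_i=P_i$ contributes at
most $1$. By \eqref{eq:weil} and Lemma~\ref{lem:spectrum}, all other choices
together contribute at most $3/\Lambda$. More than $2z$ indices outside $Z$ make
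such a choice. Summing over the set of these indices and over $\rho$ gives at most
\begin{equation}\label{eq:err3}
  L\,2^n(5\Lambda)^z(3/\Lambda)^{2z}\le L\,2^n(45/\Lambda)^{n/T^4}.
\end{equation}
Since $6<e^3$ and $\log\Lambda=T^9M_s$, each of \eqref{eq:err1}--\eqref{eq:err3} is
at most $e^{-M_sn}/3$.
\end{proof}

\section{From the expansion to the next inverse theorem}\label{sec:inverse}

\begin{proposition}\label{prop:inverse}
For $1\le s\le t$, Theorem~\ref{thm:expansion} at level $s-1$ implies
Theorem~\ref{thm:inverse} at level $s$.
\end{proposition}

We first describe the phases that correlate with the derivatives of one function,
up to their linear coefficients. We then use the code to determine those
coefficients. The proposition is proved in Section~\ref{sec:combine}.

Throughout, $1\le s\le t$, and $\equiv$ denotes equality of polynomials up to an
additive constant. For $\cG\subseteq\Fp^2$, we write $3\cG=\cG+\cG+\cG$ for the
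sumset and $q\cdot\cG=\{qg:g\in\cG\}$ for the dilate.

\subsection{The derivatives of one function}

\begin{definition}[Patch]
A \emph{$K$-patch} is a set $\{(a,P^a):a\in A\}\subseteq\Fp\times\cP_s$ such that
\[
  P^a(x)\equiv R(x+a)-R'(x)+\sigma(a)x\qquad(a\in A)
\]
for two polynomials $R,R'$ of degree at most $s+1$ and a map
$\sigma\colon A\to\Fp$. The graph $\cG$ of $\sigma$ is required to satisfy
$|\cG|\ge p/K$ and $|3\cG-\cG|\le Kp$.
\end{definition}

We use the Balog--Szemer\'edi--Gowers theorem together with the Pl\"unnecke--Ruzsa
inequalities~\cite[Chapters~2 and~6]{TV06}, in this form. If a finite subset
$\cG_0$ of an abelian group has at least $\gamma|\cG_0|^3$ solutions of
$g_1+g_2=g_3+g_4$, where $0<\gamma\le1/2$, then some $\cG\subseteq\cG_0$ has
$|\cG|\ge\gamma^{O(1)}|\cG_0|$ and $|3\cG-\cG|\le\gamma^{-O(1)}|\cG_0|$.

\begin{lemma}[Finding a patch]\label{lem:patch}
There is an absolute constant $c\ge150$ with the following property. Let
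$0<\theta\le1/10$ and $K=\theta^{-c}\le n^{1/10}$. Let $\|f\|_2\le1$, and let
$A\subseteq\Fp$ have size at least $\theta^3p$. For $a\in A$, let $P^a\in\cP_s$
satisfy $|\widehat{\Delta_af}(P^a)|\ge\theta$. Then $\{(a,P^a):a\in A\}$ contains a
$K$-patch.
\end{lemma}

\begin{proof}
\emph{Step 1: Count quadruples.} Let $A'\subseteq A$ have density
$\beta\ge\theta^{35}$ in $\Fp$. For suitable numbers $b(a)$, unimodular on $A'$ and
zero elsewhere, the kernel $\Xi(x,x+a)=b(a)e_p(-P^a(x))$ satisfies
$\E_{x,y}\Xi(x,y)f(y)\overline{f(x)}\ge\beta\theta$. Its operator norm is thus at
least $\beta\theta$, and so
\[
  \E_{x,x',y,y'}\,\Xi(x,y)\overline{\Xi(x,y')}\,\overline{\Xi(x',y)}\,\Xi(x',y')
  \ge(\beta\theta)^4 .
\]
Substitute $y=x+a$, $y'=x+a'$, and $x'=x+a+a'-z$, and apply \eqref{eq:weil} to the
average over $x$. We obtain at least $(\beta\theta)^4p^3/2$ triples $(a,a',z)$ such
that $a,a',z-a,z-a'\in A'$ and
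\begin{equation}\label{eq:quad}
  P^a(x)+P^{z-a}(x+a+a'-z)\equiv P^{a'}(x)+P^{z-a'}(x+a+a'-z).
\end{equation}

\emph{Step 2: Determine the nonlinear coefficients.} Take $A'=A$, and fix $z$ for
which there are at least $\theta^{17}p^2$ such pairs $(a,a')$. With
$W^a(x)=P^{z-a}(x+a-z)$, equation \eqref{eq:quad} becomes
\begin{equation}\label{eq:quad2}
  P^a(x)+W^a(x+a')\equiv P^{a'}(x)+W^{a'}(x+a).
\end{equation}
By Cauchy--Schwarz there are $a_1\ne a_2$ and a set $A_1\subseteq A$ of density at
least $\theta^{34}-1/p\ge\theta^{35}$, such that \eqref{eq:quad2} holds for all
$a\in A_1$ and $a'\in\{a_1,a_2\}$. Put $\nabla F(x)=F(x+a_1)-F(x+a_2)$. Subtracting
the two equations gives
\[
  \nabla W^a(x)\equiv(P^{a_1}-P^{a_2})(x)+(W^{a_1}-W^{a_2})(x+a)\qquad(a\in A_1).
\]
The operator $\nabla$ commutes with translations. It lowers by exactly one the
degree of every nonconstant polynomial of degree less than $p$. So there are
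$F_1,F_2$ of degree at most $s+1$ with $\nabla F_1=P^{a_1}-P^{a_2}$ and
$\nabla F_2=W^{a_1}-W^{a_2}$, and then $W^a(x)-F_1(x)-F_2(x+a)$ has degree at most
one. Insert this into \eqref{eq:quad2} with $a'=a_1$. For $a\in A_1$ we get
$P^a(x)\equiv R(x+a)-R'(x)+\sigma(a)x$ for some $\sigma(a)$, where
\[
  R(x)=W^{a_1}(x)-F_2(x+a_1),\qquad R'(x)=F_1(x+a_1)-P^{a_1}(x).
\]

\emph{Step 3: Obtain small doubling.} Apply Step~1 with $A'=A_1$. The terms in $R$
and $R'$ cancel from \eqref{eq:quad}, leaving
$\sigma(a)+\sigma(z-a)=\sigma(a')+\sigma(z-a')$. So the graph of $\sigma$ has at
least $\theta^{145}p^3$ additive quadruples. Its size is between $\theta^{35}p$ and
$p$. The quoted theorem gives the required subset, for a large enough absolute $c$.
\end{proof}

\subsection{Dilations and the linear coefficients}

\begin{lemma}[The linear coefficients are affine]\label{lem:affine}
Let $|I|\le k-u$ and $C'=C[N_I]$. Let $U\subseteq V'\subseteq[n]\setminus I$. Let
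$K\ge2$, and suppose that $\lambda=K^{-5T^4}\ge1/\Lambda_0$. For each $i\in U$, fix
a $K$-patch with data $R_i,R_i',\sigma_i,\cG_i$. Let $H\subseteq C'$ have density at
least $K^{-2n}$. Suppose that for each $\vec h\in H$ there is a relation
$(V'\setminus U,\vec P^{\vec h})$ on $V'$ such that $(h_i,P_i^{\vec h})$ lies in the
$i$-th patch for all $i\in U$.

Then, for all but at most $2u$ indices $i\in U$, the map $\sigma_i$ agrees with an
affine function on at least $\lambda^2p$ points.
\end{lemma}

\begin{proof}
For $\vec h\in H$, write $\sigma(\vec h)=(\sigma_i(h_i))_{i\in U}$.

\emph{Step 1: The four-point test.} Suppose that $\vec h^1,\dots,\vec h^4\in H$ and
$q\in\Fp$ satisfy $\vec h^1+q\vec h^2=\vec h^3+q\vec h^4$. Let $G$ be the product of
$N_{V'\setminus U}$ and the denominators of the four relations. It has degree at
most $9tu$ and no zero on $U$. We claim that
\begin{equation}\label{eq:test}
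  \sigma(\vec h^1)+q\sigma(\vec h^2)-\sigma(\vec h^3)-q\sigma(\vec h^4)\perp C[G].
\end{equation}
Let $\mathcal W$ be the space of functions $C\to\Fp$ that are constant on the cosets
of $C[G]$. It contains the constants and the four functions $\Phi_\rho$, and it is
closed under translation. Put $\Psi(\vec x)=\sum_{i\in U}R_i(x_i)$. Consider the set
of pairs $(\vec v,\vec y)\in C\times\Fp^U$ for which the function
\[
  \vec x\longmapsto\Psi(\vec x+\vec v)-\Psi(\vec x)+\sum_{i\in U}y_ix_i
\]
belongs to $\mathcal W$. This set is closed under addition: translate the function
of $(\vec v,\vec y)$ by $\vec v'$ and add that of $(\vec v',\vec y')$. Since $p$ is
prime, the set is a linear subspace. It contains
$(\vec h^a-\vec h^b,\sigma(\vec h^a)-\sigma(\vec h^b))$ for all $a,b$, as one sees by
subtracting the two functions $\Phi_\rho$ and translating by $-\vec h^b$. Hence it
contains $(\vec0,\vec y)$, where $\vec y$ is the vector in \eqref{eq:test}. This
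proves the claim.

\emph{Step 2: Sums of dilates.} For $i\in U$ and $q\in\Fp$, define
\[
  \nu_i(q)=\frac1p\max_{z\in\Fp^2}\bigl|\{(g,g')\in\cG_i^2:g+qg'=z\}\bigr| .
\]
We claim that
\begin{equation}\label{eq:sumset}
  \nu_i(q)\ge\lambda\quad\Longrightarrow\quad|3\cG_i+q\cdot\cG_i|\le K^2p/\lambda .
\end{equation}
Fix a maximizing $z$. Write each element of $3\cG_i+q\cdot\cG_i$ as $a+qb$, with
$a\in3\cG_i$ and $b\in\cG_i$. The representations $z=g+qg'$ give at least
$\lambda p$ distinct pairs $(a-g,b-g')$, each of which determines $a+qb$. These
pairs lie in $(3\cG_i-\cG_i)\times(\cG_i-\cG_i)$, a set of size at most $K^2p^2$.
This proves \eqref{eq:sumset}.

\emph{Step 3: Induct on $q$.} We show that, for every $q\in\Fp$, fewer than $u$
indices $i\in U$ have $\nu_i(q)<\lambda$. For $q=0$ there are none, since
$\nu_i(0)=|\cG_i|/p\ge1/K$.

Assume the claim for $q-1$, and let $U'=\{i\in U:\nu_i(q-1)\ge\lambda\}$. Let
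$i\in U'$, and let $F$ be the intersection of $\cG_i+q\cdot\cG_i$ with a vertical
line. Since $\cG_i$ is a graph, $|\cG_i+F|=|\cG_i||F|$. Also
$\cG_i+F\subseteq3\cG_i+(q-1)\cdot\cG_i$. So \eqref{eq:sumset} gives
$|F|\le K^3/\lambda\le\Lambda_0^2$.

Fix $\vec v\in C'$. Let $\mathcal Y$ be the set of vectors
$\sigma(\vec h)+q\sigma(\vec h')$ with $\vec h,\vec h'\in H$ and
$\vec h+q\vec h'=\vec v$. Each coordinate in $U'$ takes at most $\Lambda_0^2$ values
on $\mathcal Y$. Subtract a fixed member of $\mathcal Y$ from every member, and
restrict to $U'$. By \eqref{eq:test}, each resulting vector is orthogonal to some
$C[GN_{U\setminus U'}]$. This form has degree at most $k/4$ and no zero on $U'$. So
Corollary~\ref{cor:lr}(a) shows that $\mathcal Y$ has at most $L_0$ restrictions to
$U'$. Two members with the same restriction differ in fewer than $u$ coordinates.
They are then equal, by \eqref{eq:test} and Lemma~\ref{lem:indep}. Thus
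$|\mathcal Y|\le L_0$.

It follows that some value $(\vec v,\vec y)$ of
$(\vec h+q\vec h',\sigma(\vec h)+q\sigma(\vec h'))$ is attained by at least
$|H|^2/(L_0|C'|)$ pairs. In these pairs $\vec h'$ determines $\vec h$. So the
vectors $\vec h'$ that occur have density at least $K^{-4n}/L_0>K^{-5n}$ in $C'$.
For each $i\in U$ they satisfy
\[
  (v_i,y_i)-q\,(h_i',\sigma_i(h_i'))\in\cG_i,
\]
which confines $h_i'$ to a set of density at most $\nu_i(q)$. Any $u$ coordinates in
$U$ are independent and uniform on $C'$. If $u$ indices had $\nu_i(q)<\lambda$, the
density would be less than $\lambda^u\le K^{-5n}$, a contradiction. This completes
the induction.

\emph{Step 4: Find a line.} By Step~3, all but at most $2u$ indices $i\in U$ have
$\nu_i(q)\ge\lambda$ for at least $p/2$ values of $q$. Fix such an index, and write
$\cG=\cG_i$. For each of these $q$, \eqref{eq:sumset} and Cauchy--Schwarz give at
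least $\lambda|\cG|^4/(K^2p)$ solutions of $g_1+qg_2=g_3+qg_4$ in $\cG$. So there
are at least $\lambda|\cG|^4/(2K^2)$ solutions $(g_1,g_2,g_3,g_4,q)$. At most
$p|\cG|^2$ of them have $g_2=g_4$. In the others, $g_1$ lies on the nonvertical line
through $g_3$ with direction $g_4-g_2$, and the four points determine $q$. Hence
some nonvertical line contains at least
\[
  \frac{\lambda|\cG|}{2K^2}-\frac p{|\cG|}\ge\frac{\lambda p}{2K^3}-K\ge\lambda^2p
\]
points of $\cG$. The last step uses $\lambda\le1/(4K^3)$ and $p>\Lambda_0^{100}$.
\end{proof}

\subsection{Combining the estimates}\label{sec:combine}

\begin{proof}[Proof of Proposition~\ref{prop:inverse}]
Suppose that $|\Gamma_V(\vec f)|>e^{-(M_s+3)n}$, and that
$\|f_i\|_{[s+1]}\le1/\Lambda_s$ on a set $J$ of size $(5s-1)u+1$. With $c$ from
Lemma~\ref{lem:patch}, put
\[
  M'=M_{s-1},\qquad \theta=\exp(-T^4M'),\qquad K=\theta^{-c},\qquad
  \lambda=K^{-5T^4}.
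\]
Since $M'\le12M_s$ and $T$ is large,
\begin{equation}\label{eq:gain}
  \lambda\theta=\exp\bigl(-(5cT^4+1)T^4M'\bigr)>1/\Lambda_s .
\end{equation}
In particular, these values are admissible in Lemmas~\ref{lem:patch}
and~\ref{lem:affine}.

\emph{Step 1: Delete a block.} Choose $I\subseteq V\setminus J$ of size
$\min\{k-u,|V\setminus J|\}$. Put $V'=V\setminus I$ and $C'=C[N_I]$. The set $V'$ is
$(s-1)$-short and contains $J$. The product $\prod_{i\in I}f_i(x_i)$ is constant on
the cosets of $C'$ and has $L^2$ norm at most one. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
  |\Gamma_V(\vec f)|^2\le
  \E_{\vec h\in C'}\Gamma_{V'}\bigl((\Delta_{h_i}f_i)_{i\in V'}\bigr).
\end{equation}

\emph{Step 2: Normalize the derivatives.} Put
$w_i(a)=(1+\|\Delta_af_i\|_2^2)^{1/2}$. Since $\Lambda_s^2\le\Lambda_{s-1}$, the
function $\Delta_af_i/w_i(a)$ is $(s-1)$-bounded. The Fourier coefficient of $w_i^2$
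at $\xi$ is
\[
  b_i(\xi)=\mathbf 1[\xi=0]+\bigl|\widehat{|f_i|^2}(\xi)\bigr|^2\in[0,2],
\]
and $\sum_\xi b_i(\xi)=1+\|f_i\|_4^4\le2\Lambda_s^2$. So $b_i/2$ is a convex
combination of indicators of sets of size at most $\lceil\Lambda_s^2\rceil$. By
multilinearity and Corollary~\ref{cor:lr}(b),
\begin{equation}\label{eq:weights}
  \E_{\vec h\in C'}\prod_{i\in V'}w_i(h_i)^2
  =\sum_{\vec y\in\Fp^{V'}:\ \vec y\perp C'}\ \prod_{i\in V'}b_i(y_i)\le2^nL_0 .
\end{equation}

\emph{Step 3: Find relations for many directions.} Let
$\gamma(\vec h)=|\Gamma_{V'}((\Delta_{h_i}f_i/w_i(h_i))_i)|$. By \eqref{eq:cs},
\eqref{eq:weights}, and Cauchy--Schwarz,
\[
  \E_{\vec h\in C'}\gamma(\vec h)^2\ge\frac{e^{-(4M_s+12)n}}{2^nL_0}
  \ge2e^{-(4M_s+13)n}.
\]
For each $\vec h$, apply the expansion at level $s-1$ with one function per
coordinate. With Lemma~\ref{lem:basic}(a) it gives $\gamma(\vec h)\le L+1$. So the
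set $H_0=\{\vec h\in C':\gamma(\vec h)\ge e^{-(2M_s+7)n}\}$ has density at least
$e^{-(4M_s+14)n}\ge2e^{-2M'n}$.

The error in the expansion is $e^{-M'n}$, where $M'=2M_s+10$. Thus for
$\vec h\in H_0$ some main term has modulus at least $e^{-M'n}$. Since $w_i\ge1$, we
get a relation $(Z^{\vec h},\vec P^{\vec h})$ on $V'$ of degree at most $s$ with
\[
  |Z^{\vec h}|\le5(s-1)u,\qquad
  \prod_{i\in V'\setminus Z^{\vec h}}
  \bigl|\widehat{\Delta_{h_i}f_i}(P_i^{\vec h})\bigr|\ge e^{-M'n}.
\]
Each factor is at most $\|f_i\|_2^2\le1$, and $\theta^u\le e^{-M'n}$. So fewer than
$u$ factors are below $\theta$.

\emph{Step 4: Pass to patches.} For $i\in V'$, let
\[
  \mathcal A_i=\{(a,P)\in\Fp\times\cP_s:|\widehat{\Delta_af_i}(P)|\ge\theta\}.
\]
Apply Lemma~\ref{lem:spectrum} to $\Delta_af_i/w_i(a)$ with
$\delta=\theta/w_i(a)\ge1/(2\Lambda_s^2)$. This gives
$|\mathcal A_i|\le\sum_a2w_i(a)^2/\theta^2\le4p/\theta^2$. As long as the remaining
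pairs have at least $\theta^3p$ distinct first entries, Lemma~\ref{lem:patch} lets
us remove a $K$-patch from $\mathcal A_i$. We remove at most $4K/\theta^2$ patches.
The first entries of the pairs left over form a set $X_i$ of density less than
$\theta^3$.

The vectors $\vec h\in C'$ with $h_i\in X_i$ for at least $u$ indices have density
at most $2^n\theta^{3u}\le e^{-2M'n}$. Discard them from $H_0$. A set of density at
least $e^{-2M'n}\ge\theta^n$ remains. For each remaining $\vec h$, record the set
$U$ of indices $i\in V'\setminus Z^{\vec h}$ for which $(h_i,P_i^{\vec h})$ lies in
a removed patch, and record those patches. Then $|V'\setminus U|\le(5s-3)u$.

There are at most $(5K/\theta^2)^n$ records. So a set $H\subseteq C'$ of density at
least $(\theta^3/(5K))^n\ge K^{-2n}$ shares one record. For $\vec h\in H$, enlarge
$Z^{\vec h}$ to $V'\setminus U$. The hypotheses of Lemma~\ref{lem:affine} now hold.

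\emph{Step 5: Integrate.} At most $(5s-1)u$ indices of $V'$ lie outside $U$ or are
exceptional in Lemma~\ref{lem:affine}. So for some $i\in J$ and some
$\beta,\beta'\in\Fp$, we have $\sigma_i(a)=\beta a+\beta'$ for at least $\lambda^2p$
values of $a$. Put
\[
  F(x)=f_i(x)\,e_p\bigl(-R_i(x)-\tfrac\beta2x^2\bigr),\qquad
  F'(x)=f_i(x)\,e_p\bigl(-R_i'(x)-\tfrac\beta2x^2+\beta'x\bigr).
\]
The patch lies in $\mathcal A_i$, so $|\E_xF(x+a)\overline{F'(x)}|\ge\theta$ for
these values of $a$. By Parseval, and since $s+1\ge2$,
\[
  \lambda^2\theta^2\le\sum_{\xi\in\Fp}|\widehat F(\xi)|^2|\widehat{F'}(\xi)|^2
  \le\max_\xi|\widehat F(\xi)|^2\le\|f_i\|_{[s+1]}^2\le\Lambda_s^{-2}.
\]
This contradicts \eqref{eq:gain}.
\end{proof}

\section{Leakage resilience at sublinear thresholds}\label{sec:leakage}

Put $\kappa_m=(2^m/\pi)\sin(\pi/2^m)$. Then $\kappa_m\ge\kappa_1=2/\pi$. The
inequality $\sin x\le xe^{-x^2/6}$ on $[0,\pi]$ gives
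\begin{equation}\label{eq:kappa}
  \kappa_m\le\exp\bigl(-\tfrac{\pi^2}6\,4^{-m}\bigr).
\end{equation}

\begin{theorem}[Reed--Solomon codes]\label{thm:code}
Let $n,k,t,m$ be positive integers with $k\le n\le tk$, and let
$T\ge\max\{t,T_0\}$. Suppose that $2^{t+1}T^{16}m\le\log n$. Then, for every prime
$p>n$, every Reed--Solomon code over $\Fp$ of length $n$ and dimension $k$ is
$\kappa_m^{(1-1/T)k}$-resilient to $m$-bit local leakage.
\end{theorem}

The hypotheses are \eqref{eq:standing} with $M=2m$. In the expansion, the trivial
relation gives the reference distribution. The next lemma shows that every other
main term is small.

\begin{lemma}[Decay in one coordinate]\label{lem:decay}
Assume \eqref{eq:standing}. Let $\tau\colon\Fp\to\{0,1\}^m$, and let $f_b$ be the
indicator of $\tau^{-1}(b)$. For every nonzero $P\in\cP_{t+1}$,
\[
  \sum_b|\widehat{f_b}(P)|\le\kappa_m+n^{-1/3}.
\]
\end{lemma}

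\begin{proof}
For suitable angles $\vartheta_b$, the sum equals
$\E_x\cos(2\pi P(x)/p-\vartheta_{\tau(x)})$. It is therefore at most
$\E_x\phi(P(x))$, where $\phi(y)=\psi(2\pi y/p)$ and
$\psi(\vartheta)=\max_b\cos(\vartheta-\vartheta_b)$. If the gaps between consecutive
angles are $\gamma_1,\dots,\gamma_{2^m}$, the mean of $\psi$ over the circle is
$\pi^{-1}\sum_j\sin(\gamma_j/2)$. By concavity this is at most $\kappa_m$.

The function $\psi$ is $1$-Lipschitz. So $\widehat\phi(0)\le\kappa_m+2\pi/p$ and
$|\phi(y+1)-\phi(y)|\le2\pi/p$. For integers $|\xi|<p/2$ we have
$|e_p(\xi)-1|\ge4|\xi|/p$. Parseval for $\phi(y+1)-\phi(y)$ and Cauchy--Schwarz then
give
\[
  \sum_{\xi\ne0}|\widehat\phi(\xi)|
  \le\frac\pi2\Bigl(2\sum_{j\ge1}j^{-2}\Bigr)^{1/2}<3 .
\]
By Fourier inversion and \eqref{eq:weil},
$\E_x\phi(P(x))\le\kappa_m+2\pi/p+3n^{-2/5}\le\kappa_m+n^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
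Let $\mathcal F_i$ consist of the indicators $f_{i,b}$ of the sets
$\tau_i^{-1}(b)$. There are at most $2^m\le\Lambda_t$ of them. Apply
Theorem~\ref{thm:expansion} with $M=2m$, $s=t$, and $V=[n]$. For an output
$\vec b$, put $\vec f_{\vec b}=(f_{i,b_i})_i$. The probability of $\vec b$ under the
code is $\Gamma_V(\vec f_{\vec b})$. Its probability under independent inputs is the
main term of the trivial relation. By Lemma~\ref{lem:basic}(a), twice the
statistical distance is at most
\[
  2^{mn}e^{-2mn}+\sum_{\substack{(Z,\vec P)\in\cR\\\text{nontrivial}}}\
  \prod_{i\in Z}\Bigl(\sum_b\|f_{i,b}\|_1\Bigr)
  \prod_{i\notin Z}\Bigl(\sum_b|\widehat{f_{i,b}}(P_i)|\Bigr).
\]
Every factor is at most one. Lemma~\ref{lem:decay} bounds at least
$(1-\frac1{2T})k$ of them by $\kappa_m\exp(2n^{-1/3})$. So the total is at most
\[
  e^{-n}+\exp(n^{1/3}+2n^{2/3})\,\kappa_m^{(1-\frac1{2T})k}.
\]
We have $4^m\le n^{1/100}$ and $T\le\log n$, so \eqref{eq:kappa} gives
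$\kappa_m^{k/(2T)}\le\exp(-n^{0.9})$. Also $e^{-n}\le\kappa_m^k$. Hence the total is
at most $2\kappa_m^{(1-1/T)k}$.
\end{proof}

We return to writing $k$ for the reconstruction threshold. Put
$t=\lceil n/(k-1)\rceil$. By Lemma~\ref{lem:reduction} and Theorem~\ref{thm:code},
the scheme has error at most
\begin{equation}\label{eq:shamir}
  2\kappa_m^{(1-1/T)(k-1)}\qquad\text{whenever }T\ge\max\{t,T_0\}
  \text{ and }2^{t+1}T^{16}m\le\log n .
\end{equation}
In both proofs below $k\ge\sqrt n+1$, so $t\le n/k+2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $m=1$ and $T=\log_2\log_2n$. For large $n$ we have $T\ge T_0$ and
$t\le T/(1+\eps)+2\le T$. Moreover,
\[
  2^{t+1}T^{16}\le8(\log_2n)^{1/(1+\eps)}(\log_2\log_2n)^{16}\le\log n .
\]
Since $T$ and $k$ tend to infinity, the bound in \eqref{eq:shamir} is
$(2/\pi+o(1))^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Let $c_0=\frac18(3T_0)^{-16}$. The hypothesis implies $2^{n/k}\le c_0\log n$. So $n$
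is large and $k\ge n/\log_2\log n$. Take $T=T_0t\le3T_0n/k$. Then
\[
  2^{t+1}T^{16}m\le8\cdot2^{n/k}(3T_0n/k)^{16}m\le\log n .
\]
We have $k/4^m\ge\sqrt n$ and $\frac{\pi^2}6(1-1/T)(k-1)\ge\frac32k$. So
\eqref{eq:kappa} and \eqref{eq:shamir} bound the error by
$2\exp(-\frac32k/4^m)\le\exp(-k/4^m)$.
\end{proof}

\appendix
\section{List recovery of rational functions}\label{app:lr}

This appendix proves Theorem~\ref{thm:lr}; its notation is independent of the main
text. Call the pairs $(A,B)$ in the theorem \emph{admissible}, and call their
quotients \emph{candidates}. We first find one differential equation for all
candidates, by the method of~\cite{BCPZZ26}. We then count its solutions, using the
recurrence for Taylor coefficients from~\cite{Jer26}
and~\cite[Appendix~A]{Ngu26}.

The hypothesis forces $n\ge4000^{40}$ and $\zeta\ge n^{-1/120}$. Put
$r=\lceil n^{1/5}\rceil$. For a rational function $F$, define the Hasse derivatives
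by $F(X+U)=\sum_jF^{[j]}(X)U^j$, and write $\mathsf JF=(F^{[0]},\dots,F^{[r-1]})$.

\begin{lemma}[Interpolation]\label{lem:interp}
There is a nonzero $Q_0\in\Fp[X,R_0,\dots,R_{r-1}]$, of total degree at most $4r$ in
the $R_j$, such that $Q_0(X,\mathsf JF)=0$ for every candidate $F$.
\end{lemma}

\begin{proof}
\emph{Step 1: Choose the monomials.} Take variables $Y_j,Z_j$ of weight $j$, for
$0\le j<r$. Let $\cM(N,W)$ be the set of monomials in these variables of degree $N$
and weight at most $W$. Let $\cM_0(N,W)$ consist of those that do not involve $Y_0$.
Put $\beta=(1-\zeta/4)(1+\log r)/r$ and $z=e^{-\beta}$. Then
\begin{align*}
  \Sigma:=\sum_{N,W\ge0}|\cM(N,W)|\,z^{N+W}
  &=\frac1{1-z}\prod_{j=1}^r\frac1{(1-z^j)^2},\\
  \sum_{N,W\ge0}|\cM_0(N,W+r)|\,z^{N+W}
  &\le z^{-r}(1-z)\Sigma\le\beta e^{\beta r}\Sigma .
\end{align*}
Normalize the terms of $\Sigma$ to a probability distribution on pairs $(N,W)$. The
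mean of $N$ is
\[
  2\sum_{j=1}^r\frac1{e^{\beta j}-1}\le\frac{2(1+\log r)}\beta=\frac{2r}{1-\zeta/4}.
\]
By Markov's inequality, $N\le2r/(1-\zeta/2)$ with probability at least $\zeta/4$.
Comparing the two sums, we find $N\le2r/(1-\zeta/2)\le4r$ and $W\ge0$ with
\begin{equation}\label{eq:ratio}
  \frac{|\cM_0(N,W+r)|}{|\cM(N,W)|}\le\frac{4\beta e^{\beta r}}\zeta
  \le\frac{4e(1+\log r)}{\zeta r^{\zeta/4}}
  \le\frac{160e}{\zeta^2n^{\zeta/40}}<\frac\zeta{8\ell}.
\end{equation}
Here we used $1+\log r\le\log n\le(40/\zeta)n^{\zeta/40}$.

\emph{Step 2: Impose the constraints.} Seek $Q=\sum_\mu q_\mu(X)\mu$ with
$\deg q_\mu\le\zeta rn/4$. The sum runs over the $\mu\in\cM(N,W)$ that satisfy
\[
  D_1\deg_Y\mu+D_2\deg_Z\mu\le N(D_1+D_2)/2 .
\]
Exchanging the $Y$ and $Z$ variables shows that at least half of $\cM(N,W)$
qualifies. So there are at least $\zeta rn|\cM(N,W)|/8$ unknowns.

For each $i\in V$ and $y\in S_i$, require $Q$ to vanish modulo $\Theta^r$ after the
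substitution
\begin{equation}\label{eq:subst}
  X=\alpha_i+\Theta,\qquad Y_0=yZ_0-\sum_{j=1}^{r-1}(-\Theta)^j(Y_j-yZ_j).
\end{equation}
This substitution preserves the degree $N$. It raises the weight of a term by at
most the accompanying power of $\Theta$. So the requirement consists of at most
$r|\cM_0(N,W+r)|$ homogeneous linear equations. There are at most $n\ell$ pairs
$(i,y)$, and \eqref{eq:ratio} shows that a nonzero solution $Q$ exists.

\emph{Step 3: Show that $Q$ vanishes.} Let $(A,B)$ be admissible, and let
$G\in\Fbar[X]$ have degree less than $r$. For $i\in V$, choose $y\in S_i$ such that
$E=GA-yGB$ vanishes at $\alpha_i$. With $\Theta=X-\alpha_i$, we have
\[
  0=E(X-\Theta)=\sum_{j\ge0}(-\Theta)^jE^{[j]}(X).
\]
Thus $(\mathsf J(GA),\mathsf J(GB))$ satisfies \eqref{eq:subst} modulo $\Theta^r$. So
the polynomial $Q(X,\mathsf J(GA),\mathsf J(GB))$ vanishes to order at least $r$ at
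each $\alpha_i$ with $i\in V$. Its degree is at most
\[
  \frac{\zeta rn}4+\frac{r(|V|-\zeta n)}{1-\zeta/2}+4r^2
  \le r|V|-\frac{\zeta rn}4+4r^2<r|V| .
\]
Hence it is zero.

\emph{Step 4: Eliminate the denominator.} Substitute $Y_j=\sum_{a\le j}R_aZ_{j-a}$
in $Q$, obtaining $\widetilde Q(X,\vec R,\vec Z)$. This polynomial is nonzero,
because the substitution is invertible where $Z_0\ne0$. For $F=A/B$, Step~3 and the
product rule give $\widetilde Q(X,\mathsf JF,\mathsf J(GB))=0$. At a point
$x\in\Fbar$ with $B(x)\ne0$, the vector $\mathsf J(GB)(x)$ runs through all of
$\Fbar^{\,r}$ as $G$ varies. So every coefficient of $\widetilde Q$, viewed as a
polynomial in $\vec Z$, vanishes at $(x,\mathsf JF(x))$ for all such $x$. Let $Q_0$
be any nonzero coefficient.
\end{proof}

We also use the theorem of R\'onyai, Babai, and Ganapathy~\cite{RBG01}. Given $a$
polynomials of degree at most $b$ in at most $r$ variables over a field, the
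\emph{zero pattern} of a point records which of them vanish there. The theorem says
that at most $\binom{ab+r}r\le(ab+1)^r$ patterns occur.

\begin{proof}[Proof of Theorem~\ref{thm:lr}]
Start with $Q_0$ from Lemma~\ref{lem:interp}. Obtain $Q_{e+1}$ by differentiating
$Q_e$ with respect to the variable $R_j$ of largest index that occurs in it. Since
$4r<p$, these polynomials are nonzero. After at most $4r$ steps we reach a
polynomial in $X$ alone. So for each candidate $F$ there is $e<4r$ with
\[
  Q_e(X,\mathsf JF)=0,\qquad Q_{e+1}(X,\mathsf JF)\ne0 .
\]
Group the nonzero candidates by $e$ and by the degrees $d_1,d_2$ of their numerator
and denominator in lowest terms. There are at most $4rn^2$ groups, and $d_1+d_2<n$.
Fix one group, and write $H=Q_{e+1}=\partial Q_e/\partial R_j$. The group is finite.
So there is $x_0\in\Fbar$ at which every member $F$ is defined and
$H(X,\mathsf JF)$ is nonzero.

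\emph{Recovering the Taylor series.} Write $F(x_0+U)=\sum_ac_aU^a$. Put
$\vec c=(c_0,\dots,c_j)$ and $h=H(x_0,\vec c)\ne0$. For $1\le a<n-j$, the coefficient
of $U^a$ in the differential equation reads
\[
  \binom{j+a}j\,h\,c_{j+a}+\Pi_a(c_0,\dots,c_{j+a-1})=0 .
\]
Here $\Pi_a$ has degree at most $4r$ and does not depend on $F$. The binomial
coefficient is nonzero because $j+a<p$.

For $a'\ge1$, the coefficient $c_{j+a'}$ occurs in $F^{[0]},\dots,F^{[j]}$ only at
order $U^{a'}$ or higher. So if $c_{j+a_1},\dots,c_{j+a_v}$ are the factors of a
monomial of $\Pi_a$ that have index above $j$, then $a_1+\dots+a_v\le a$ and every
$a_l<a$. This gives $\sum_l(2a_l-1)\le2a-2$. By induction, $h^{2a-1}c_{j+a}$ is a
fixed polynomial in $\vec c$ of degree at most $4r(2a-1)$. In particular,
$h^{2n}c_0,\dots,h^{2n}c_{n-1}$ and $h^{2n}$ are fixed polynomials in $\vec c$ of
degree at most $n^2$.

\emph{Recovering the fraction.} Consider the linear system
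\[
  h^{2n}A'(x_0+U)=B'(x_0+U)\sum_{a<n}h^{2n}c_aU^a\pmod{U^{d_1+d_2+1}}
\]
in polynomials $A',B'$ of degrees at most $d_1,d_2$. It has one more unknown than
equations. Let $F=A_0/B_0$ in lowest terms. For any solution, $A'B_0-A_0B'$ vanishes
at $x_0$ to order greater than its degree bound, and so is zero. Hence the solutions
are the scalar multiples of $(A_0,B_0)$. The signed maximal minors of the system
therefore give a nonzero multiple $(A_{\vec c},B_{\vec c})$ of $(A_0,B_0)$. Its
coefficients are fixed polynomials in $\vec c$ of degree at most $n^3$.

\emph{Counting.} Consider the at most $n^2$ polynomials
$A_{\vec c}(\alpha_i)-yB_{\vec c}(\alpha_i)$ in $\vec c$, for $i\in V$ and
$y\in S_i$. An admissible pair for $F$ has the form $(GA_0,GB_0)$, with
$d_1+d_2+2\deg G<|V|$. So more than $d_1+d_2$ indices $i$ have
$A_0(\alpha_i)=yB_0(\alpha_i)$ for some $y\in S_i$. If another member $A_1/B_1$ of
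the group has the same zero pattern, then $A_0B_1-A_1B_0$ vanishes at all these
points, and the two members coincide. Thus a group has at most $(n^5+1)^r$ members.
Including zero, the number of candidates is at most
\[
  1+4rn^2(n^5+1)^r\le n^{6r}\le\exp(n^{1/4}).\qedhere
\]
\end{proof}

\end{document}
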